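# The Approximation Threshold of Influence Minimization under Sandwich Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence minimization (IMIN) via node blocking asks for $k$ nodes whose removal maximizes the expected decrease $D$ in the spread of misinformation. Under the independent cascade model, Wang et al. place $D$ between a submodular lower bound $D^L$ and a submodular upper bound $D^U$. When a bound is within a factor $\rho$ of $D$, their Sandwich strategy has ratio $(1-1/e-\epsilon)\rho$. We determine how far this can be improved. For every constant $\rho\in(0,1)$, the optimal ratio of a randomized polynomial-time algorithm on directed networks with $D\ge\rho D^U$ is, up to an arbitrarily small $\epsilon$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
$$f(\rho)=\frac{1+\rho-\sqrt{(1-\rho)^2+4\rho/e^2}}{2}.$$
This is strictly larger than $(1-1/e)\rho$. A rounding algorithm attains it, and exceeding it is NP-hard even when $D^L\ge\rho D^U$ on all blocker sets. In contrast, $(1-1/e)\rho$ is optimal when $\rho$ measures the lower bound alone, or the more recent shortest-path upper bound. Both hardness results rest on a gadget that lets independent edges simulate correlated propagation scenarios while preserving the tightness of the bounds.

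## 1 Introduction

Suspending a few accounts is a direct way to contain misinformation in a social network. The problem of choosing them is called *influence minimization* (IMIN) via node blocking [16, 18]. Its objective $D(B)$ is the expected number of nodes protected by a blocker set $B$. Under the independent cascade (IC) model, $D$ is not submodular, since two blockers may together protect a node that neither protects alone.

Wang et al. [14] obtained a data-dependent guarantee through the Sandwich strategy [10]. They defined submodular functions $D^L\le D\le D^U$, maximized each within $1-1/e-\epsilon$, and kept the best candidate. Later work introduced a tighter upper bound $D^P$, based on shortest paths [15], and much faster sampling [4, 5]. The Sandwich guarantee has kept its form: $1-1/e-\epsilon$ times a ratio that measures the tightness of a bound.

The known hardness results for IMIN [18] do not say whether this form is optimal, because they give no control over the bounds. Nor does the hardness of maximum coverage transfer directly. When two propagation paths share a node, the cascade can arrive along one and leave along the other. Such *crosstalk* changes the objective and pulls the bounds apart.

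In this paper, we find the exact dependence on tightness. We work with general directed IC networks and a fixed constant $\rho\in(0,1)$. Our contributions are as follows.

- We give a randomized polynomial-time $(f(\rho)-\epsilon)$-approximation for instances with $D\ge\rho D^U$ on all feasible sets (Theorem 3.2). It improves on $(1-1/e)\rho$ by a factor that tends to $1+1/e$ as $\rho\to0$.
- We prove that ratio $f(\rho)+\epsilon$ is NP-hard, even if $D^L\ge\rho D^U$ on all sets (Theorem 5.2). Consequently, $1-1/e$ is optimal for maximizing each bounding function, even when all the bounds nearly coincide (Corollary 5.3).
- We prove that ratio $(1-1/e)\rho+\epsilon$ is NP-hard, even if $D^L\ge\rho D^P$ on all sets (Theorem 5.4). So the guarantees expressed through $D^L$ and $D^P$ cannot be improved.

**Table 1: Ratios on instances with $D\ge\rho D^U$**

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
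|---|---|---|---|---|---|
| Sandwich guarantee $(1-1/e)\rho$ | 0.063 | 0.190 | 0.316 | 0.442 | 0.569 |
| Optimal ratio $f(\rho)$ | 0.085 | 0.246 | 0.389 | 0.508 | 0.597 |

The main tool for the lower bounds is a simulation theorem (Theorem 4.2), which suppresses crosstalk for every blocker set, including singletons. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Definition

An instance consists of a directed graph on $n$ nodes with rational edge probabilities, a seed set $S$, and a budget $k\ge1$. A *realization* $\phi$ makes each edge *live* independently with its probability [9]. A node is *active* if a live path leads to it from $S$.

A *sample* is a pair $(\phi,v)$ with $v\notin S$. A set $B$ of non-seed nodes *protects* it if $v$ is active in $\phi$ but not in $\phi-B$. Let $D(B)$ be the expected number of nodes $v$ such that $B$ protects $(\phi,v)$.

**Problem statement.** Find a set $B$ with $|B|\le k$ that maximizes $D(B)$. The optimal value is denoted by $\mathrm{OPT}$.

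### 2.2 Existing Solutions Revisited

**Bounding functions.** A sample with $v$ active determines three sets of non-seed nodes, $C\subseteq P\subseteq L$.

- The *common path set* $C$ contains the nodes that lie on every live path from $S$ to $v$ [14].
- The set $P$ contains the nodes of one live path from $S$ to $v$ with the fewest edges ([15], in the formulation of [5]). Ties may be broken by any rule that does not depend on $B$.
- The *local reverse reachable set* $L$ contains the active nodes that reach $v$ by a live path avoiding $S$ [14].

All three sets are empty if $v$ is inactive. The values $D^L(B)$, $D^P(B)$ and $D^U(B)$ are the expected numbers of nodes $v$ for which $B$ meets $C$, $P$ and $L$, respectively. These functions are monotone and submodular, and
$$D^L\le D\le D^P\le D^U.$$

**The Sandwich guarantee.** Let $B_L$ and $B_U$ be $(1-1/e-\epsilon)$-approximate maximizers of $D^L$ and $D^U$. The better of the two has value at least
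$$\max\left\{\frac{\max_{|B|\le k}D^L(B)}{\mathrm{OPT}},\ \frac{D(B_U)}{D^U(B_U)}\right\}\left(1-\frac1e-\epsilon\right)\mathrm{OPT}.\tag{1}$$
This is the guarantee of [14] without the error from comparing the candidates, a step revised in [5]. The same statement holds with $D^P$ in place of $D^U$. Thus each of the conditions $D^L\ge\rho D$, $D\ge\rho D^P$ and $D\ge\rho D^U$ gives ratio $(1-1/e-\epsilon)\rho$.

## 3 Beyond the Sandwich Guarantee

For $\theta\in[0,1]$, put
$$\alpha_\theta=1-e^{\theta-1},\qquad \rho_\theta=\frac{1-e^{\theta-1}}{1-e^{-\theta-1}}.$$
As $\theta$ increases, $\rho_\theta$ decreases from 1 to 0. Since $\alpha_\theta\le\rho_\theta$ and $(1-\alpha_\theta)(\rho_\theta-\alpha_\theta)=\rho_\theta/e^2$, we have $f(\rho_\theta)=\alpha_\theta$. In particular, $f(\rho)/\rho$ lies strictly between $1-1/e$ and $1-1/e^2$ for $0<\rho<1$.

### 3.1 Overview of the Algorithm

Whether $B$ protects a sample depends only on $B\cap L$. A protecting set therefore contains one node of $C$ or two nodes of $L$. For a nonnegative vector $x$ on the non-seed nodes, define the *score* of a sample as
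$$\min\left\{1,\ \frac{x(C)+x(L)}2\right\}.\tag{2}$$
If $x$ is the indicator of $B$, every sample protected by $B$ has score 1.

**Algorithm 1.**

1. Draw polynomially many samples.
2. By linear programming, find $x\ge0$ of total weight $k$ that maximizes the sum of the scores.
3. Draw $b_1,\dots,b_k$ independently from the distribution $x/k$. Write $B_i=\{b_1,\dots,b_i\}$.
4. Repeat Step 3 and return the set $B_k$ that protects the most samples.

### 3.2 Approximation Guarantee

The analysis uses the tightness of $D^U$ at an intermediate set $B_i$, rather than at the output.

**Lemma 3.1.** *Let $1\le i\le k$, $\theta=i/k$, $\alpha=\alpha_\theta$ and $\kappa=\alpha/(1-e^{-2\theta})$. Fix a sample. Let $p_j$ be the probability that $B_j$ protects it, and let $u_j$ be the probability that $B_j$ meets $L$. Then*
$$p_k-(1-\alpha)p_i+\kappa(u_i-p_i)\ \ge\ \alpha\min\left\{1,\frac{x(C)+x(L)}2\right\}.$$

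We have $\kappa/(\kappa+1-\alpha)=\rho_\theta$. So if $D\ge\rho_\theta D^U$, the terms with index $i$ have a nonpositive average over the samples. This leads to the following theorem.

**Theorem 3.2.** *For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm with the following property. If $\rho\in(0,1]$ and $D(B)\ge\rho D^U(B)$ whenever $|B|\le k$, then with probability at least $1-2e^{-n}$ it returns a feasible set of value at least $(f(\rho)-\epsilon)\mathrm{OPT}$. The algorithm is not given $\rho$.*

## 4 Simulating Correlated Scenarios

We first describe the instances that we would like to build, and then realize them with independent edges.

### 4.1 Overview of the Simulation

**Definition 4.1 (Scenario system).** Let $W$ be a set of *vertices* and $[R]$ a set of *labels*. A *strand* is a pair $(w,A)$ with $w\in W$ and $\emptyset\ne A\subseteq[R]$. A *stage* is an ordered list of one or two strands. A *scenario* $\sigma$ is a nonempty sequence of stages and has a *mass* $m_\sigma>0$. A *scenario system* is a list of scenarios.

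A family of systems is *bounded* if the masses come from a fixed finite set of rationals, and constants bound $R$, the number of stages in a scenario, and the number of strand occurrences at a vertex.

A scenario represents a network whose stages are in series, with the strands of each stage in parallel. Given numbers $h_{w,A}\in[0,1]$, let each occurrence of $(w,A)$ be *hit* independently with probability $h_{w,A}$. Each function below is $\sum_\sigma m_\sigma\Pr[\text{the stated event holds in }\sigma]$.

| Function | Event |
|---|---|
| $F^L$ | the strand of some one-strand stage is hit |
| $F$ | all strands of some stage are hit |
| $F^P$ | the first strand of some stage is hit |
| $F^U$ | some strand is hit |

**Theorem 4.2 (Simulation).** *Fix a bounded family and $\gamma\in(0,1)$. From a system in the family, one can construct in polynomial time:*

- *an IC network with one seed, and a scale $\Lambda>0$;*
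- *disjoint node sets $V_{w,\ell}$ for $w\in W$ and $\ell\in[R]$, all of the same size $n_1$;*
- *for each strand $(w,A)$ of the system, a partition of $\bigcup_{\ell\in A}V_{w,\ell}$ into $n_1$ threads, each with one node in each of these sets.*

*For a blocker set $B$, let $h_{w,A}$ be the fraction of the threads of $(w,A)$ that meet $B$, and evaluate $F^L,F,F^P,F^U$ at these numbers. For every $B$ there is a number $g\ge0$ such that:*

*(a) $D^L(B)\ge(1-\gamma)\Lambda(F^L+g)$ and $D(B)\ge(1-\gamma)\Lambda F$.*

*(b) $D(B)\le(1+\gamma)\Lambda(F+g)$ and $D^U(B)\le(1+\gamma)\Lambda(F^U+g)$.*

*(c) If the first strand of every two-strand stage has fewer labels than the second, then $D^P(B)\le(1+\gamma)\Lambda(F^P+g)$.*

*(d) If $|B|\le n_1|W|$, then $g\le\gamma|W|$.*

**Roadmap.** Section 4.2 builds a gadget that many scenarios can share with little total crosstalk. For a very small blocker set, this crosstalk can still exceed the value of the set. Section 4.3 therefore adds long *backbones*, which have negligible total mass but carry most of the mass through each node of the gadget. Section 4.4 bounds the error.

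### 4.2 Cores

Fix $w\in W$. To the strand occurrences at $w$, add one occurrence $c_\ell$ of $(w,\{\ell\})$ for each label $\ell$. These are reserved for the backbones. Give every occurrence $c$ of a strand $(w,A)$ its own *positions* $(c,1),\dots,(c,|A|)$. Add unused positions so that all vertices have the same constant number $d\ge2$ of positions.

For an integer $N$, the *core* of $w$ has the nodes $(\ell,\omega)$ with $\ell\in[R]$ and $\omega\in[N]^d$. The entries of $\omega$ are indexed by positions. For each strand $(w,A)$ with $A=\{\ell_1<\dots<\ell_r\}$ and each $j<r$, add the edges
$$(\ell_j,\omega)\to(\ell_{j+1},\omega').$$
Here $\omega'$ is obtained from $\omega$ by swapping the entries at $(c,j)$ and $(c,j+1)$, for all occurrences $c$ of this strand at once. We call these edges *step $j$* of the strand. The steps form $N^d$ disjoint paths, the *threads* of the strand in this core.

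An occurrence $c$ of this strand has an *entrance* for each $a\in[N]$ and an *exit* for each $y\in[N]^{d-1}$:
$$X_c(a)=\{(\ell_1,\omega):\omega_{(c,1)}=a\},\qquad Y_c(y)=\{(\ell_r,\omega):\omega\text{ without position }(c,r)\text{ equals }y\}.$$
A path from $X_c(a)$ to $Y_{c'}(y)$, possibly a single node, is *regular* if $c=c'$ and it is a thread of the strand of $c$.

**Lemma 4.3.** *There is exactly one regular path from $X_c(a)$ to $Y_c(y)$. For uniform $(a,y)$, it is a uniform thread. If a path from $X_c(a)$ to $Y_{c'}(y)$ is not regular, then $a$ is an entry of $y$.*

**Example 4.4.** With one label and two occurrences, the core is an $N\times N$ grid. One occurrence enters through a row and leaves through a column, and the other does the opposite. An entrance and an exit of the same occurrence always share exactly one node. Those of different occurrences are parallel, so they meet with probability $1/N$.

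### 4.3 The Network

**Parameters.** Let $\gamma_0=\gamma/4$. We choose the following in order, with $p_0$, $p$ and $q$ reciprocals of integers.

1. A constant $p_0$ with $2rp_0\le\gamma_0$ whenever a scenario has $r$ stages.
2. A sufficiently large constant integer $K\ge2$.
3. A constant integer $J\ge RK^{R+1}/\gamma_0$ and a constant $p$ with $2Jp\le\gamma_0$. Put $\Delta=p^{-2}$ and $M=\Delta^{J-1}$.
4. A value $q=\Theta(1/|W|)$ for which the start banks below have total intensity at most $\gamma_0$.
5. Integers $N$ and then $\Lambda$, both sufficiently large polynomials in $|W|$, with $\Lambda$ making all the leaf counts below integral.

Take $JM$ copies of each core, indexed by $\iota=(j,\mu)\in[J]\times[\Delta]^{J-1}$. A *cell* is the set of nodes with one label in one copy. Let $V_{w,\ell}$ be the union of the cells of $w$ with label $\ell$, so that $n_1=JMN^d$. The threads in Theorem 4.2 are those of all the copies.

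**Ports.** A *port* is an edge between two new nodes, its tail and its head. It is *open* if it is live. A *bank of intensity $z$* consists of $n_1^2$ ports, each of probability $z/n_1^2$. Every edge that is not a port has probability 1. A bank *feeds* another if each of its heads points to each tail of the other.

Every stage below has an in-bank and an out-bank. Their ports carry *addresses*, and within a bank all possible addresses appear equally often. There are also *start banks*, whose tails receive an edge from the seed.

**Scenarios.** A scenario $\sigma$ with $r$ stages has a start bank of intensity $q$, which feeds its first in-bank. Its in-banks and out-banks have intensity $p_0$, and each out-bank feeds the next in-bank. The heads of the last out-bank all point to the same
$$t_\sigma=\Lambda m_\sigma/(qp_0^{2r})$$
new *leaves*.

For each occurrence $c$ in a stage, the address of an in-port contains a pair $(\iota,a)$, and its head points to all of $X_c(a)$ in copy $\iota$. The address of an out-port contains a vector $y$ for each $c$, and all of $Y_c(y)$, in every copy, points to its tail.

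**Backbones.** For each $(w,\ell)$ there is a backbone with one stage for each copy $\iota$. This stage has banks of intensity $p$, with addresses $a$ and $y$. They are attached to $X_{c_\ell}(a)$ and $Y_{c_\ell}(y)$ in copy $\iota$ only.

The stages form a butterfly network: the out-bank of $(j,\mu)$ feeds the in-bank of $(j+1,\mu')$ if $\mu$ and $\mu'$ agree outside coordinate $j$. Each stage $(1,\mu)$ has its own start bank of intensity $q_\ell$, and each stage $(J,\mu)$ has its own $t_\ell$ leaves, where
$$q_\ell=\frac{qK^\ell}{JMp},\qquad t_\ell=\frac{\Lambda K^{R+1-\ell}}{qp}.$$

### 4.4 Error Analysis

A *track* is a sequence of consecutive stages from a start bank to a leaf. A given start bank and leaf are joined by at most one track. A *route* consists of a track, one port from each of its banks (including its start bank), and one of its leaves. The *weight* of a route is the probability that all its ports are open.

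By Lemma 4.3, the ports of a route select one thread for each strand occurrence on its track. For a uniform route on a given track, these threads are independent. They are uniform over all copies in a scenario, and over the prescribed cell in a backbone. The *span* of a route consists of its threads and its *auxiliary nodes*, which are its port nodes and its leaf.

The routes of a scenario $\sigma$ have total weight $\Lambda m_\sigma$. Those of a backbone have total weight $M^2q_\ell p^{2J}t_\ell=\Lambda K^{R+1}/J$. Each backbone stage lies on a $1/M$ fraction of its backbone's tracks. Hence the backbone routes through any one core node have weight
$$\Lambda K^{R+1}/n_1.\tag{3}$$

Say that a strand of a route is hit if $B$ meets its thread. Let $\nu^L(B)$ be the weight of the routes on which $B$ contains an auxiliary node or the event for $F^L$ holds. Define $\nu$, $\nu^P$ and $\nu^U$ in the same way. Backbone stages count as one-strand stages.

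An in-port and an out-port form a *stray pair* if a non-regular core path leads from an entrance of the first to an exit of the second. Let $\mathcal E$ be the event that both ports of some stray pair are open. A route is *flawed* if it contains a stray pair. Define
$$\mathrm{err}(B)=\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{leaves whose set }L\text{ meets }B\}\big]+\text{weight of the flawed routes whose span meets }B.$$
Let $n_0$ be the number of nodes that are not leaves. It does not depend on $\Lambda$.

**Lemma 4.5.** *For every $B$, we have $D^L\ge(1-3\gamma_0)(\nu^L-\mathrm{err})$ and $D\ge(1-3\gamma_0)(\nu-\mathrm{err})$. We also have $D\le\nu+\mathrm{err}+n_0$ and $D^U\le\nu^U+\mathrm{err}+n_0$. Under the hypothesis of Theorem 4.2(c), $D^P\le\nu^P+\mathrm{err}+n_0$. The term $n_0$ can be dropped if $B$ contains only leaves.*

**Lemma 4.6.** *For every $B$, $\mathrm{err}(B)\le\gamma_0\nu^L(B)$.*

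These two lemmas yield Theorem 4.2.

## 5 Hardness of Approximation

We use the following form of Label Cover. It follows from the PCP theorem [2] and parallel repetition [12], applied to the clause–variable game of 3SAT-5 [6].

**Label Cover.** *For every $\delta>0$ there are constants $R_0$ and $Q$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(U,W,E)$ with constant degrees and a surjection $\pi_{uw}:[R_0]\to[Q]$ for each edge. A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $w$ to the label of $u$. One must distinguish YES instances, where some labeling satisfies all edges, from NO instances, where every labeling satisfies at most a $\delta$ fraction.*

### 5.1 Chains and Ladders

Let $Z_1,\dots,Z_Q$ be disjoint, possibly empty, sets of extra labels outside $[R_0]$. For $u\in U$ and $i\in[Q]$, a *first strand* is $(w,\pi_{uw}^{-1}(i))$ and a *second strand* is $(w,\pi_{uw}^{-1}(i)\cup Z_i)$. Here $w$ is a uniform neighbor of $u$, drawn independently for each strand. Every $u$ receives three random scenarios.

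- A *chain*, of mass $m_1$, has one stage for each $i\in[Q]$, consisting of a first strand.
- A *ladder*, of mass $m_2$, has one stage for each $i\in[Q]$, consisting of a first and a second strand.
- A *long chain*, of mass $m_3$, is a concatenation of $T$ independent chains, where $T$ is a constant. It is omitted if $m_3=0$.

We list all outcomes of each random scenario and divide its mass in proportion to their probabilities. This gives a bounded family. We apply Theorem 4.2 and set $k=n_1|W|$.

For a blocker set $B$, let $x_{u,i}$ and $x'_{u,i}$ be the probabilities that a first and a second strand for $(u,i)$ are hit. Put $H_u=1-\prod_i(1-x_{u,i})$. Then
$$F^L=\sum_u\Big[m_1H_u+m_3\big(1-(1-H_u)^T\big)\Big],\qquad F=F^L+m_2\sum_u\Big[1-\prod_i(1-x_{u,i}x'_{u,i})\Big],\tag{4}$$
$$F^P=F^L+m_2\sum_uH_u,\qquad F^U=F^L+m_2\sum_u(2H_u-H_u^2),\tag{5}$$
where the formula for $F^U$ assumes that all $Z_i$ are empty.

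**Lemma 5.1.** *Let $\tau=\delta^{1/4}\le1/2$. In a YES instance, some feasible $B$ has $F=(m_1+m_2+m_3)|U|$. In a NO instance, every feasible $B$ has*
$$F\le\big((1-1/e)m_1+m_3+3\tau(m_1+m_2)\big)|U|.$$

### 5.2 The Threshold for the Reachability Bound

The ladders create hardness, but they also add the parabola $2H-H^2$ to $F^U-F^L$. To keep the bounds tight, the other scenarios must compensate for it. For large $T$ they contribute almost the line $m_1H+m_3$, and we choose a tangent to the parabola.

**Theorem 5.2.** *Fix $\rho\in(0,1)$ and $\epsilon>0$. It is NP-hard to approximate IMIN within $f(\rho)+\epsilon$ on single-seed instances that satisfy $D^L(B)\ge\rho D^U(B)$ for every blocker set $B$.*

These instances satisfy the hypothesis of Theorem 3.2, so the two results match.

**Corollary 5.3.** *For every $\epsilon>0$, it is NP-hard to maximize any of $D^L$, $D$, $D^P$ and $D^U$ within $1-1/e+\epsilon$ under the budget $k$, even if $D^U\le(1+\epsilon)D^L$ on all blocker sets.*

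### 5.3 The Threshold for the Shortest-Path Bound

By (5), a ladder contributes only linearly to $F^P$. The chains alone can compensate for it.

**Theorem 5.4.** *Fix $\rho\in(0,1)$ and $\epsilon>0$. It is NP-hard to approximate IMIN within $(1-1/e)\rho+\epsilon$ on single-seed instances that satisfy $D^L(B)\ge\rho D^P(B)$ for every blocker set $B$ and every tie-breaking rule.*

On these instances, both ratios in the $D^P$ version of (1) are at least $\rho$. That guarantee is therefore optimal at every constant $\rho$, and so is the lower-bound term of [14].

## 6 Related Work

**Influence minimization.** Node blocking under the IC model was proposed in [16]. Xie et al. [18] proved NP-hardness and APX-hardness and introduced dominator trees for estimation. The closest works to ours are SandIMIN [14], CBFM [15] and RF-S [5], whose guarantees rest on (1). SIG [4] uses the same lower bound and a selected-path upper bound to certify a solution after computing it. To our knowledge, no earlier lower bound for IMIN is expressed in terms of the tightness of these functions.

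**Non-submodular maximization.** The Sandwich strategy is due to Lu et al. [10] and was extended to estimated objectives in [17]. In the value oracle model, optimal ratios are known in terms of curvature [13] and the submodularity ratio [8]. As in [13], we add an easy function, here the long chains, to a hard one in order to control a parameter.

**Techniques.** Rounding a coverage linear program is standard (see [1]). Our samples carry the same information as the sketches of [5], and conditioning on a live seed edge follows [11]. The chains are a variant of Feige's reduction for maximum coverage [6]. The intersection pattern of entrances and exits is modeled on the set pairs of Bollobás [3].

## 7 Conclusion

For every constant tightness $\rho\in(0,1)$, the approximation threshold of IMIN on directed IC networks is $f(\rho)$ for the reachability upper bound. It is $(1-1/e)\rho$ for the dominator lower bound and for the shortest-path upper bound. Our hard networks may contain cycles and do not use the inverse in-degree probabilities that are common in experiments. Whether acyclic networks or those probabilities allow larger ratios is not settled here.

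## Appendix

**Proof of Lemma 3.1.** Define $w,z\in[0,\infty]$ by $1-p_i=e^{-\theta w}$ and $1-u_i=e^{-\theta z}$. Meeting $C$ implies protection, and protection implies meeting $L$. Also, $B_i$ misses a set $A$ with probability $(1-x(A)/k)^i\le e^{-\theta x(A)}$. Hence $x(C)\le w\le z$ and $x(L)\le z$.

Finner's inequality [7] states that if nonnegative functions $Y_j$ depend on independent variables, and each variable affects at most $i$ of them, then $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^i)^{1/i}$. Consider the $k$ cyclic windows of $i$ consecutive draws, and let $Y_j$ indicate that window $j$ does not protect the sample. If $B_k$ does not protect it, then no window does. Thus $1-p_k\le(1-p_i)^{k/i}=e^{-w}$.

The left side of the lemma is therefore at least
$$\Phi(w,z)=\alpha-\frac{e^{1-w}-e^{\theta(1-w)}}{e}+\kappa\left(e^{-\theta w}-e^{-\theta z}\right).$$
It suffices to show that $\Phi(w,z)\ge\alpha\min\{1,(w+z)/2\}$ for $z\ge w$. If $w\ge1$, then $\Phi\ge\alpha$. Otherwise let $r=1-w\in(0,1]$. By convexity of the exponential,
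$$\frac{e^r-e^{\theta r}}e=e^{\theta r-1}\left(e^{(1-\theta)r}-1\right)\le re^{\theta r-1}\left(e^{1-\theta}-1\right)=\alpha re^{-\theta w}.$$
This gives $\Phi(w,w)\ge\alpha-\alpha r=\alpha w$. Since $1-e^{-2\theta r}\ge r(1-e^{-2\theta})$, it also gives
$$\Phi(w,2-w)\ge\alpha-\alpha re^{-\theta w}+\kappa e^{-\theta w}\left(1-e^{-2\theta r}\right)\ge\alpha.$$
As $\Phi$ is concave and nondecreasing in $z$, these two values prove the claim. ∎

**Proof of Theorem 3.2.** Assume $\epsilon<1$ and put $\eta=\epsilon/(18k)$. Let $n'$ be the number of non-seed nodes, and let $\pi$ be the probability that some edge from $S$ to a non-seed node is live. We may assume $\pi>0$. Some non-seed node is active with probability at least $\pi/n'$, so $\mathrm{OPT}\ge\pi/n'$.

Draw $\lceil2n^5/\eta^2\rceil$ samples with $v$ uniform and $\phi$ conditioned on this event. The conditioning is done by first drawing the index of the first live edge out of $S$. Multiplying empirical frequencies by $n'\pi$ gives unbiased estimates $\hat D$ and $\hat D^U$. By Hoeffding's inequality and a union bound over all sets, with probability at least $1-e^{-n}$ all these estimates have error at most $\eta\,\mathrm{OPT}$. Assume this from now on.

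If $k<2/\epsilon$, enumerate the feasible sets and return the best one for $\hat D$. Otherwise run Algorithm 1. By (2), the value of the linear program, on the scale of $\hat D$, is at least $(1-\eta)\mathrm{OPT}$.

Write $\rho=\rho_{\theta^*}$, and let $i=\max\{1,\lceil\theta^*k\rceil\}$ and $\theta=i/k$. Then $\rho_\theta\le\rho$ and $\alpha_\theta\ge f(\rho)-1/k$. With $\lambda=\kappa+1-\alpha_\theta$, we have $\kappa/\lambda=\rho_\theta$. Moreover $\kappa\le\lambda\le3k$, because $1/(1-e^{-2/k})\le1+k/2$. The hypothesis gives $\kappa D^U(B_i)\le\lambda D(B_i)$, so
$$\kappa\hat D^U(B_i)-\lambda\hat D(B_i)\le6k\eta\,\mathrm{OPT}.$$
Summing Lemma 3.1 over the samples yields $\mathbb E\hat D(B_k)\ge(\alpha_\theta-(6k+1)\eta)\mathrm{OPT}$.

Since $0\le\hat D(B_k)\le2\,\mathrm{OPT}$, a single trial has $\hat D(B_k)\ge\mathbb E\hat D(B_k)-\eta\,\mathrm{OPT}$ with probability at least $\eta/2$. One of $\lceil2n/\eta\rceil$ trials does so, except with probability $e^{-n}$. The output then has value at least $(f(\rho)-1/k-(6k+3)\eta)\mathrm{OPT}\ge(f(\rho)-\epsilon)\mathrm{OPT}$. ∎

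**Proof of Lemma 4.3.** Let the strand of $c$ have labels $\ell_1<\dots<\ell_r$. A thread moves the entry at $(c,1)$ to $(c,r)$. It joins $X_c(a)$ to $Y_c(y)$ exactly when its last vector has $a$ at $(c,r)$ and $y$ elsewhere. This is a bijection between threads and pairs $(a,y)$.

Now take any path from $X_c(a)$ to $Y_{c'}(y)$. Assign to each edge a step that produces it, and follow the entry that starts at $(c,1)$. This entry stays among the positions of $c$, and only step $j$ of the strand of $c$ moves it between $(c,j)$ and $(c,j+1)$.

If the entry ends at a position recorded by $y$, then $a$ is an entry of $y$. Otherwise it ends at the last position of $c'$. Then $c'=c$, and the path uses all $r-1$ steps of the strand. The labels on the path increase strictly from $\ell_1$ to $\ell_r$, so it has no other edge and is regular. ∎

**Conventions for the next three proofs.** The notation $O(\cdot)$ hides constants that depend only on the family and on $p_0$. The notation $O^*(\cdot)$ and $\Omega^*(\cdot)$ hides factors that are polynomial in $|W|$ and independent of $N$ and $\Lambda$. There are $O^*(1)$ banks, each of intensity at most 1. The number of leaves and the total weight of the routes are $O^*(\Lambda)$.

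By Lemma 4.3, any port forms a stray pair with at most a $4d/N$ fraction of any bank. A union bound gives two facts.

- **(S1)** Given that a set $\Gamma$ of $O^*(1)$ ports is open, a stray pair not contained in $\Gamma$ is open with probability $O^*(1/N)$.
- **(S2)** An $O^*(1/N)$ fraction of the routes on a track are flawed, even after fixing one port or the leaf.

**Proof of Lemma 4.5.** *Upper bounds.* Targets other than leaves contribute at most $n_0$, and nothing if $B$ contains only leaves. On $\mathcal E$, the leaves contribute at most $\mathrm{err}(B)$ in expectation.

Outside $\mathcal E$, every core segment of a live walk from the seed to a leaf is regular, so it joins two ports of the same stage. The walk therefore lies in the span of a route whose ports are all open. Consider a leaf $v$.

- If $B$ meets the set $L$ of $v$, then it meets the span of an open route to $v$.
- If $B$ protects $v$, then there is an open route to $v$, and $B$ contains one of its auxiliary nodes or meets all threads of one of its stages.
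- Under the hypothesis of (c), a shortest live path to $v$ uses only first threads, since replacing a second thread by the first would shorten it.

Taking expectations gives the three upper bounds.

*Lower bounds.* Call an unflawed route *alone* if its ports are open, no other port in its banks or in any start bank is open, and $\mathcal E$ fails. By the choice of intensities and (S1), this has probability at least $1-3\gamma_0$ given that its ports are open.

A start bank and a leaf determine the track. So if a route is alone, every live path to its leaf uses exactly its ports and one of its threads in each stage. In particular, no other route to that leaf is alone. If the route is counted by $\nu^L(B)$, then $B$ meets the set $C$ of the leaf. If it is counted by $\nu(B)$, then $B$ protects the leaf. The flawed routes in either count have weight at most $\mathrm{err}(B)$. ∎

**Proof of Lemma 4.6.** The function $\mathrm{err}$ is subadditive and $\nu^L$ is monotone. It suffices to prove $\mathrm{err}(B)\le(\gamma_0/3)\nu^L(B)$ when $B$ consists of nodes of one kind.

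*Leaves.* By (S1) and (S2), a leaf has error $O^*(1/N)$. The routes ending at it have weight $\Omega^*(1)$, and different leaves have different routes. A large $N$ suffices.

*Port nodes.* A port node belongs to the set $L$ of a leaf only if its port is open. By (S1) and (S2), its error is $O^*(\Lambda/(Nn_1^2))$. Each bank carries route weight $\Omega^*(\Lambda)$, shared equally among its ports, and $B$ touches $\Omega^*(|B|)$ ports of some bank. Hence $\nu^L(B)=\Omega^*(\Lambda|B|/n_1^2)$, and a large $N$ suffices again.

*Core nodes.* Suppose first that $B$ contains more than a $1/J$ fraction of some cell. Then (3) gives $\nu^L(B)=\Omega^*(\Lambda)$, while (S1) and (S2) give $\mathrm{err}(B)=O^*(\Lambda/N)$.

Otherwise, consider a uniform route on a backbone track. Its $J$ core nodes belong to $B$ independently, with probabilities whose sum is at most 1. The probability that one of them belongs to $B$ is at least half this sum. By (3),
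$$\nu^L(B)\ge|B|\Lambda K^{R+1}/(2n_1).$$
Since $K$ and then $N$ may be taken large, it remains to prove, for every core node $b$, that
$$\mathrm{err}(\{b\})\le O(\Lambda K^R/n_1)+O^*(\Lambda/(Nn_1)).\tag{6}$$

Let $b=(\ell,\omega)$ lie in copy $\iota$ of the core of $w$. Call the stage $\iota$ of the backbone $(w,\ell)$ its *home stage*. The entrances and exits of a backbone stage lie in one cell, so its ports form no stray pair with each other. Different stages of a backbone use different copies. Thus no backbone route is flawed. The scenario routes through $b$ have weight $O(\Lambda/n_1)$, which bounds the second term of $\mathrm{err}(\{b\})$.

For the first term, call an in-port *adjacent* if one of its entrances reaches $b$ inside the core. Call an out-port adjacent if $b$ reaches one of its exits inside the core. Core edges increase the label and only permute the entries of $\omega$. Hence adjacent ports occur only in the following banks, in at most the stated fractions.

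| Stage | In-bank | Out-bank |
|---|---|---|
| one of the $O(1)$ scenario stages at $w$ | $2d/(JMN)$ | $2\,d!/N^{d-1}$ |
| stage $\iota$ of backbone $(w,\ell')$ | $d/N$, and only if $\ell'\le\ell$ | $d!/N^{d-1}$, and only if $\ell'\ge\ell$ |

Suppose that $\mathcal E$ holds and that $b$ belongs to the set $L$ of a leaf $v$. Take simple live paths from the seed to $b$ and from $b$ to $v$. Let $\mathsf i$ be the last in-port of the first path and $\mathsf o$ the first out-port of the second. Both are adjacent and open. There are two cases.

*Case 1: a stray pair other than $(\mathsf i,\mathsf o)$ is open.* By the table, the expected number of pairs of an open adjacent in-port and an open adjacent out-port is $O^*(1/n_1)$. Applying (S1) and multiplying by the number of leaves bounds this contribution by $O^*(\Lambda/(Nn_1))$.

*Case 2: $(\mathsf i,\mathsf o)$ is the only open stray pair.* Then the two ports do not both belong to the home stage. As the paths are simple, all core segments before $\mathsf i$ on the first path, and after $\mathsf o$ on the second, are regular. So $\mathsf i$ ends an open initial part of a route, and $\mathsf o$ begins an open final part of a route to $v$.

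If $\mathsf i$ belongs to a scenario, let $I_{\mathsf i}$ be the indicator that it is open, times the number of open start ports of that scenario. If it belongs to a backbone, let $I_{\mathsf i}$ count the open initial parts ending at it.

If $\mathsf o$ belongs to a scenario $\sigma$, let $T_{\mathsf o}$ be $t_\sigma$ times the indicator that it is open. If it belongs to a backbone, let $T_{\mathsf o}$ count the open final parts beginning at it, including the choice of leaf.

The number of leaves in Case 2 for a given pair is at most $I_{\mathsf i}T_{\mathsf o}$. These two variables depend on disjoint sets of banks, so they are independent. In a backbone $(w,\ell')$, each further level multiplies the expected count by $\Delta p^2=1$. Therefore
$$\mathbb EI_{\mathsf i}=q_{\ell'}\Pr[\mathsf i\text{ is open}],\qquad \mathbb ET_{\mathsf o}=t_{\ell'}\Pr[\mathsf o\text{ is open}].$$
In a scenario the same formulas hold with $q$ and $t_\sigma$. Summing over adjacent ports with the table above gives the following bounds.

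| Sum | Home stage | All other stages |
|---|---|---|
| $\sum\mathbb EI_{\mathsf i}$ | $O\big(qK^\ell/(JMN)\big)$ | $O\big(qK^{\ell-1}/(JMN)\big)$ |
| $\sum\mathbb ET_{\mathsf o}$ | $O\big(\Lambda K^{R+1-\ell}/(qN^{d-1})\big)$ | $O\big(\Lambda K^{R-\ell}/(qN^{d-1})\big)$ |

The product of the two home entries does not occur in Case 2. The other three products sum to $O(\Lambda K^R/n_1)$. This proves (6). ∎

**Proof of Theorem 4.2.** Since $d$ is constant, the network has polynomial size. If $B$ contains a node that is not a leaf, then $\nu^L(B)=\Omega^*(\Lambda/n_1^2)$, by (3) or by the argument for port nodes above. Taking $\Lambda\ge n_1^2$ large enough gives $n_0\le\gamma_0\nu^L(B)$ for all such $B$.

We have $\nu^L\le\nu\le\nu^P\le\nu^U$. Lemmas 4.5 and 4.6 therefore give
$$D^L\ge(1-\gamma)\nu^L,\qquad(1-\gamma)\nu\le D\le(1+\gamma)\nu,\qquad D^U\le(1+\gamma)\nu^U,$$
and $D^P\le(1+\gamma)\nu^P$ under the hypothesis of (c).

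The scenario routes on which the event for $F^L$ holds have weight exactly $\Lambda F^L$, and likewise for $F$, $F^P$ and $F^U$. In particular, $\nu\ge\Lambda F$. Define $g=\nu^L/\Lambda-F^L\ge0$.

A route counted by $\nu^U$ but not by $\Lambda F^U$ is a backbone route or has an auxiliary node in $B$. It is then counted by $\nu^L$ but not by $\Lambda F^L$. Hence $\nu^U\le\Lambda(F^U+g)$. The same argument applies to $\nu$ and $\nu^P$. This proves (a)–(c).

Finally, $\Lambda g$ is at most the weight of all backbone routes plus the weight of the routes with an auxiliary node in $B$. A port node carries weight $O^*(\Lambda/n_1^2)$, and a leaf carries weight at most 1. For $|B|\le n_1|W|$, this gives
$$g\le|W|RK^{R+1}/J+O^*(1/n_1)\le\gamma|W|.\qquad∎$$

**Proof of Lemma 5.1.** In a YES instance, take a satisfying labeling and block $V_{w,\ell}$ whenever $w$ has label $\ell$. This uses $k$ nodes. If $u$ has label $i$, then $x_{u,i}=x'_{u,i}=1$, and (4) gives the claim.

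In a NO instance, let $\beta_{w,\ell}=|B\cap V_{w,\ell}|/n_1$ and $\beta_w=\sum_\ell\beta_{w,\ell}$. Then $\mathbb E_w\beta_w\le1$ and $h_{w,A}\le\sum_{\ell\in A}\beta_{w,\ell}$. Let $\bar\beta_u$ be the average of $\beta_w$ over the neighbors of $u$. By biregularity, $\mathbb E_u\bar\beta_u\le1$. The sets $\pi_{uw}^{-1}(i)\cup Z_i$ are disjoint for different $i$, so
$$\sum_ix_{u,i}\le\bar\beta_u,\qquad\sum_ix'_{u,i}\le\bar\beta_u.$$

Give $u$ a label $i$ that maximizes $x_{u,i}$. If $\beta_w\le\tau^{-2}$, label $w$ at random so that each $\ell\in[R_0]$ has probability at least $\tau^2\beta_{w,\ell}$. The remaining vertices, at most a $\tau^2$ fraction of $W$, are labeled arbitrarily. Since $h_{w,A}\le1$, the expected fraction of satisfied edges is at least $\tau^2(\mathbb E_u\max_ix_{u,i}-\tau^2)$. It is also at most $\delta=\tau^4$. Thus $\mathbb E_u\max_ix_{u,i}\le2\tau^2$, and all but a $2\tau$ fraction of $U$ satisfies $\max_ix_{u,i}\le\tau$.

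For each such $u$, we have
$$H_u\le1-e^{-\bar\beta_u/(1-\tau)},\qquad1-\prod_i(1-x_{u,i}x'_{u,i})\le\tau\bar\beta_u.$$
By Jensen's inequality, $\mathbb E_uH_u\le1-e^{-1/(1-\tau)}+2\tau\le1-1/e+3\tau$. The ladder term has average at most $3\tau$, and the long-chain term is at most 1. Substituting into (4) completes the proof. ∎

**Proof of Theorem 5.2.** Write $\rho=\rho_\theta$ and take all $Z_i$ empty. For $t\in(0,1)$, put $m_1=2t$ and $m_3=(1-t)^2$, and consider
$$G=\frac{(1-1/e)m_1+m_3}{m_1+m_2+m_3}=\frac{1+t^2-2t/e}{t^2+1+m_2}.$$
At $t=e^{-\theta}$ and $1+m_2=1/\rho=t(e-t)/(et-1)$, the denominator equals $et(1+t^2-2t/e)/(et-1)$. At this point $G=1-1/(et)=f(\rho)$. By continuity, we can fix rationals $t\in(0,1)$ and $m_2>0$ with $1+m_2<1/\rho$ and $G<f(\rho)+\epsilon/2$.

*Tightness of the bounds.* Choose $\eta\in(0,1)$ with $\rho':=(1-\eta)/(1+m_2)>\rho$, and an integer $T\ge2\ln(1/\eta)/m_3$. We claim that
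$$m_1H+m_3\big(1-(1-H)^T\big)\ge(1-\eta)(2H-H^2)\qquad\text{for all }H\in[0,1].\tag{7}$$
If $TH\ge\ln(1/\eta)$, the left side is at least $(1-\eta)(m_1H+m_3)$, and
$$m_1H+m_3-(2H-H^2)=(H-1+t)^2\ge0.$$
Otherwise, concavity gives $1-e^{-TH}\ge(1-\eta)TH/\ln(1/\eta)$, so the second term of (7) alone is at least $2(1-\eta)H$.

By (4), (5) and (7), we have $F^U\le(1+m_2/(1-\eta))F^L$, so $F^L\ge\rho'F^U$. Since $g\ge0$ and $\rho'\le1$, Theorem 4.2(a, b) gives
$$D^L(B)\ge\frac{1-\gamma}{1+\gamma}\,\rho'D^U(B)\ge\rho D^U(B)$$
for small $\gamma$. This holds for every $B$, in both YES and NO instances.

*The gap.* By Lemma 5.1 and Theorem 4.2, a YES instance has
$$\mathrm{OPT}\ge(1-\gamma)\Lambda(m_1+m_2+m_3)|U|,$$
and a NO instance has
$$\mathrm{OPT}\le(1+\gamma)\Lambda\Big[\big((1-1/e)m_1+m_3+3\tau(m_1+m_2)\big)|U|+\gamma|W|\Big].$$
Choose $\delta$ small, which fixes the constant $|W|/|U|$, and then choose $\gamma$ small. The ratio of the two bounds is then less than $G+\epsilon/2<f(\rho)+\epsilon$.

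The result also applies to algorithms that return only a set $B$. In a YES instance, if $D(B)\ge(f(\rho)+\epsilon)\mathrm{OPT}$, then Theorem 4.2(b, d) forces $F$ above the NO bound of Lemma 5.1. The value of $F$ is computable from $B$ in polynomial time. ∎

**Proof of Corollary 5.3.** On the instances of Theorem 5.2, each of the four functions lies between $\rho D$ and $D/\rho$. Ratio $c$ for any of them therefore gives ratio $c\rho^2$ for $D$. Since $f(\rho)\to1-1/e$ as $\rho\to1$, it suffices to take $\rho$ close to 1. ∎

**Proof of Theorem 5.4.** Choose a rational $\rho'\in(\rho,1)$ with $\rho'<\rho+\epsilon/2$. Put $m_1=\rho'$, $m_2=1-\rho'$ and $m_3=0$, and give each $Z_i$ exactly $R_0$ labels. Every second strand then has more labels than every first strand, so Theorem 4.2(c) applies for any tie-breaking rule.

By (4) and (5), $F^L=\rho'F^P$. Theorem 4.2(a, c) now gives $D^L\ge\rho D^P$ on all sets when $\gamma$ is small. The gap argument of Theorem 5.2 applies unchanged, with
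$$G=\frac{(1-1/e)m_1+m_3}{m_1+m_2+m_3}=(1-1/e)\rho'<(1-1/e)\rho+\epsilon/2.\qquad∎$$
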